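# A Sharp Covariance Threshold for the Local Normality of the Empirical Process at a Point under Association

Claude

*Autonomous unpublished manuscript*

Key Words: association; kernel estimator; local limit theorem; covariance decay; monotone coupling.

## Abstract

We consider the kernel estimator, at a fixed point, of the $p$-dimensional marginal distribution function of a stationary associated sequence with bounded density, and ask on how fine a scale its law is Gaussian. Suppose the covariances are $O(e^{-n/\ell})$ and the estimated value is $\theta\in(0,1)$. We prove a local limit theorem, in the $L^1$ sense, for windows of width $d/n$, for some integer $d\le\max\{1,39\,\ell\log\frac1{\theta(1-\theta)}\}$. A queueing example shows that this bound is optimal up to an absolute constant. In particular, superexponential decay gives the local limit theorem on the scale $1/n$ without any aperiodicity assumption, while no exponential rate guarantees it at every point.

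## 1. Introduction and Assumptions

Limit theorems for associated variables usually need no more than a polynomial decay of the covariances. This is the case for the asymptotic normality of kernel estimators of distribution functions, see Roussas (1995) and, for $p$-dimensional marginals, Azevedo and Oliveira (n.d.). The latter authors illustrate their theorem by plotting estimated densities of the empirical process at fixed points, for a sequence of moving minima. Such plots suggest a local limit theorem, which is more than convergence in distribution provides. We determine how far their theorem can be improved in this direction using covariance bounds alone.

**Definition 1 (Esary et al. (1967))** *A family of random variables is associated if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.*

Let $X=\{X_i\}_{i\in\mathbb Z}$ be stationary, and let $\mathbf F_p$ be the distribution function of $\mathbf X_i=(X_{i+1},\dots,X_{i+p})$. Throughout, $\mathbf x\in\mathbb R^p$ is such that $\theta=\mathbf F_p(\mathbf x)\in(0,1)$, and $s=\theta(1-\theta)$. Given a kernel $\mathbf U$ and bandwidths $h_n$, put

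$$\xi_i=1\{\mathbf X_i\le\mathbf x\},\qquad \zeta_{n,i}=\mathbf U\Big(\frac{\mathbf x-\mathbf X_i}{h_n}\Big),\qquad T_n=\sum_{i=1}^n\zeta_{n,i}.$$

The estimator of $\theta$ is $T_n/n$. We allow $h_n=0$, meaning $\zeta_{n,i}=\xi_i$, which gives the empirical distribution function. Let $\sigma^2=\sum_{j\in\mathbb Z}\mathrm{Cov}(\xi_0,\xi_j)$, and let $g_n$ be the normal density with mean $\mathbb ET_n$ and variance $n\sigma^2$.

**Assumptions**

$(A_1)$ $X$ is strictly stationary and associated, and $X_0$ has finite variance and a bounded density;

$(A_2)$ $v(m)=\sum_{j>m}\mathrm{Cov}^{1/3}(X_0,X_j)$ is finite for $m\ge0$;

$(A_3)$ $\mathbf U$ is a $p$-variate distribution function, $h_n\ge0$ and $h_n\to0$.

**Definition 2** *The resolution $R(\mathbf x)$ is the least positive integer $d$ such that, for all kernels and bandwidths satisfying $(A_3)$,*

$$\int_{\mathbb R}\Big|\frac1d\,P(y<T_n\le y+d)-g_n(y)\Big|\,dy\longrightarrow0.\tag{$L_d$}$$

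Property $(L_d)$ says that the moving histogram of $(T_n-\mathbb ET_n)/\sqrt n$, with window $d/\sqrt n$ and based on infinitely many paths, converges in $L^1$ to the normal density. For $h_n=0$, $(L_1)$ is the local limit theorem in total variation, $\sum_k|P(T_n=k)-g_n(k)|\to0$.

Section 2 shows that the resolution is finite. The main results are in Sections 3 and 4. Among sequences satisfying $(A_1)$ and $\mathrm{Cov}(X_0,X_n)=O(e^{-n/\ell})$, the worst resolution is of exact order $1+\ell\log(1/s)$. Moreover, a bound $v(m)=O(w_m)$ guarantees resolution one at every point if and only if $\liminf w_m^{1/m}=0$. We do not find the best constants, and we do not treat the uniform version of $(L_d)$.

The closest results we know under association do not reach bounded windows. For exponentially decaying covariances, the Berry–Esseen bounds of Birkel (1988) give the rate $n^{-1/2}$ up to logarithms, and even the rate $n^{-1/2}$ would only control windows with $d\to\infty$. The information-theoretic limit theorem of Johnson (2001) concerns variables perturbed by Gaussian noise. The local limit theorem of Dobrushin and Tirozzi (1977) relies on a Gibbs specification, which an associated sequence need not have.

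A general method, due to McDonald (1979) and developed by Röllin and Ross (2015) and Barbour et al. (2019), combines a normal approximation with an estimate of the smoothness of the law under shifts. That estimate has to be verified for each model. Section 2 follows this scheme. What is new is that the covariances alone tell us which shifts are admissible.

**Remark 3** *Assumptions $(A_1)$–$(A_3)$ are weaker than those of Theorem 13 in Azevedo and Oliveira (n.d.), which include $\sum_j j\,\mathrm{Cov}^{1/3}(X_0,X_j)<\infty$ and smoothness conditions.*

Finally, we record two known inequalities. If $\{Y_i\}$ is associated and $f,g$ are 1-Lipschitz in each coordinate, then (Newman (1980, 1984))

$$\big|\mathrm{Cov}\big(f(Y_i,i\in I),\,g(Y_j,j\in J)\big)\big|\le\sum_{i\in I}\sum_{j\in J}\mathrm{Cov}(Y_i,Y_j).\tag{1}$$

For $\{0,1\}$-valued variables this covers indicators of arbitrary events. Under $(A_1)$ there is a constant $M$ such that $\mathrm{Cov}(1\{X_i\le y\},1\{X_j\le z\})\le M\,\mathrm{Cov}^{1/3}(X_i,X_j)$ for all $i,j,y,z$ (Roussas (1995), Lemma 2.6).

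The variables $\xi_i$ and $\zeta_{n,i}$ are nonincreasing functions of $X$, so they are jointly associated. They are also mixtures of indicators of orthants. Hence the covariance of $\xi_0$ or $\zeta_{n,0}$ with $\xi_j$ or $\zeta_{n,j}$ lies in $[0,c_j]$, where $c_j=M\sum_{k,l=1}^p\mathrm{Cov}^{1/3}(X_k,X_{j+l})$. For $m\ge p$,

$$u(m):=\sum_{|j|>m}c_j\le2Mp^2\,v(m-p).\tag{2}$$

Under $(A_2)$, the same bounds show that indicators of orthants of any dimension are asymptotically uncorrelated. Their span is dense in $L^2$, so $X$ is ergodic. Note also that $\zeta_{n,i}\to\xi_i$ almost surely, because $X_0$ has no atoms.

## 2. Local Behavior of the Estimator

**Theorem 4** *Suppose $(A_1)$ and $(A_2)$ hold. Then $R(\mathbf x)\le\sigma^2/s$.*

The proof uses monotone couplings, a familiar tool in Poisson approximation under association, see Daly (2013). For $\varepsilon\in\{0,1\}$ let $P_\varepsilon(L)=P(\xi_1=\dots=\xi_L=\varepsilon)$. By association, $P_1(L)\ge\theta^L$ and $P_0(L)\ge(1-\theta)^L$. Assumptions $(A_1)$–$(A_3)$ are in force in the lemmas of this section and the next.

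**Lemma 5** *Let $I$ be a finite interval of integers, $\varepsilon\in\{0,1\}$ and $C=\{\xi_i=\varepsilon,\ i\in I\}$. There is a coupling of $X$ with a sequence $X'$ of law $P(X\in\cdot\mid C)$ such that $X'\le X$ if $\varepsilon=1$, and $X'\ge X$ if $\varepsilon=0$. The corresponding sequence $\xi'$ arises from $\xi$ by changing $\Delta$ symbols into $\varepsilon$, where $\mathbb E\Delta<\infty$, and*

$$P(\text{some change occurs at distance}>m\text{ from }I)\le\frac{|I|\,u(m)}{P_\varepsilon(|I|)}.\tag{3}$$

**Proof:** The event $C$ is monotone, so by association the finite dimensional distributions of $X$ and $X'$ are stochastically ordered. Stochastically ordered laws on $\mathbb R^k$ have an ordered coupling (Strassen (1965)). A weak limit of these couplings gives $(X,X')$. By the ordering and (1),

$$\mathbb E|\xi_j'-\xi_j|=\frac{|\mathrm{Cov}(1_C,\xi_j)|}{P(C)}\le\frac1{P(C)}\sum_{i\in I}c_{j-i}.\tag{4}$$

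Now sum over $j$. ■

Fix one such coupling for each pair $(I,\varepsilon)$. Define the *span* $Q$ as the greatest common divisor of all the values that the variables $\Delta$ take with positive probability. It is a positive integer, and it does not depend on the kernel or the bandwidth.

Let $\mathcal F$ be the class of real functions bounded by 1 with Lipschitz constant at most 2. The next lemma adapts the averaging argument of Theorem 3.6 in Röllin and Ross (2015).

**Lemma 6** $\ \sup_{f\in\mathcal F}|\mathbb Ef(T_n+Q)-\mathbb Ef(T_n)|\to0$.

**Proof:** As $\mathcal F$ is translation invariant, the integer shifts with this property form a group. It is thus enough to treat a shift $d$ such that $D=\{\Delta=d\}$ has positive probability in one of the couplings. Take $\varepsilon=1$; for $\varepsilon=0$ only signs change.

Inequality (4) also holds with $\zeta_{n,j}$ in place of $\xi_j$. By dominated convergence,

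$$\sum_j\mathbb E\big|(\zeta'_{n,j}-\zeta_{n,j})-(\xi'_j-\xi_j)\big|\longrightarrow0.$$

Put $T_{n,i}=\sum_{j=1-i}^{n-i}\zeta_{n,j}$, and define $T'_{n,i}$ in the same way from $X'$. A given index $j$ is missing from at most $|j|$ of the sums $T_{n,1},\dots,T_{n,n}$. Therefore $\frac1n\sum_{i=1}^n\mathbb E|T'_{n,i}-T_{n,i}-\Delta|\to0$, and, uniformly on $\mathcal F$,

$$\frac1n\sum_{i=1}^n\mathbb E\big[1_Df(T'_{n,i})\big]=\frac1n\sum_{i=1}^n\mathbb E\big[1_Df(T_{n,i}+d)\big]+o(1).$$

The measures $P(X\in\cdot\,,D)$ and $P(X'\in\cdot\,,D)$ have bounded densities $\psi$ and $\psi'$ with respect to the law of $X$. With $\tau$ denoting the shift, stationarity turns the last display into

$$\mathbb E\Big[f(T_n)\,\frac1n\sum_{i=1}^n\psi'(\tau^iX)\Big]=\mathbb E\Big[f(T_n+d)\,\frac1n\sum_{i=1}^n\psi(\tau^iX)\Big]+o(1).$$

By the ergodic theorem, both averages converge in $L^1$ to $P(D)>0$. ■

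**Lemma 7** *Property $(L_Q)$ holds. In particular, $R(\mathbf x)\le Q$.*

**Proof:** Let $\chi$ be measurable with $|\chi|\le1$. All the $o(1)$ terms below are uniform in $\chi$. Let $G$ be a primitive of $\frac1Q\sum_{k=0}^{Q-1}\chi(\cdot-k)$, and put

$$f(y)=G(y)-G(y-1)=\frac1Q\int_{y-Q}^y\chi.$$

We must show that $\mathbb Ef(T_n)=\int\chi g_n+o(1)$. The function $f_1(y)=\int_{y-1}^y\chi$ belongs to $\mathcal F$, and $f(y)-f(y-1)=(f_1(y)-f_1(y-Q))/Q$. So Lemma 6 gives, for each fixed integer $r$,

$$\mathbb Ef(T_n-r)=\mathbb Ef(T_n)+o(1).\tag{5}$$

We now compute $\mathrm{Cov}(T_n,G(T_n))$ in two ways.

A stationary associated sequence with summable covariances satisfies the Central Limit Theorem (Newman (1980)). This applies to $\{\xi_i\}$. By dominated convergence,

$$\frac1n\mathrm{Var}\Big(T_n-\sum_{i=1}^n\xi_i\Big)\le\sum_j\big|\mathrm{Cov}(\zeta_{n,0}-\xi_0,\zeta_{n,j}-\xi_j)\big|\longrightarrow0.$$

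Thus $\bar T_n=(T_n-\mathbb ET_n)/(\sigma\sqrt n)$ is asymptotically standard normal, and $\mathbb E\bar T_n^2\to1$.

The function $\varphi_n(z)=\mathbb E[\bar T_n1\{\bar T_n>z\}]$ is, up to normalization, the zero bias density of Goldstein and Reinert (1997). It is nonnegative and has integral $\mathbb E\bar T_n^2$. By uniform integrability it converges pointwise to the standard normal density, and by Scheffé's lemma it converges in $L^1$. Hence

$$\frac1n\mathrm{Cov}(T_n,G(T_n))=\sigma^2\int G'(\mathbb ET_n+z\sigma\sqrt n)\,\varphi_n(z)\,dz=\sigma^2\int\chi g_n+o(1).\tag{6}$$

For the second computation fix $m$. For $m<i\le n-m$, put $B_i=\sum_{|j-i|\le m}\xi_j$ and $\tilde B_i=\sum_{|j-i|\le m}\zeta_{n,j}$. As $G$ is 1-Lipschitz, (1) gives $|\mathrm{Cov}(\zeta_{n,i},G(T_n-\tilde B_i))|\le u(m)$. As $\mathbb E|\zeta_{n,0}-\xi_0|\to0$, we also have, uniformly in $i$,

$$\begin{aligned}\mathrm{Cov}\big(\zeta_{n,i},G(T_n)-G(T_n-\tilde B_i)\big)&=\mathbb E\big[(\xi_i-\theta)(G(T_n)-G(T_n-B_i))\big]+o(1)\\&=\sum_{r=0}^{2m}\mathbb E\big[(\xi_i-\theta)1\{B_i>r\}f(T_n-r)\big]+o(1).\end{aligned}$$

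By the ergodic theorem and (5), the average over $i$ of the last expression is $\mathrm{Cov}(\xi_0,B_0)\,\mathbb Ef(T_n)+o(1)$. For the $2m$ remaining indices $i$, $\mathrm{Cov}(\zeta_{n,i},G(T_n))$ is bounded, by (1). Since $|\mathrm{Cov}(\xi_0,B_0)-\sigma^2|\le u(m)$, comparison with (6) gives

$$\sigma^2\Big|\mathbb Ef(T_n)-\int\chi g_n\Big|\le2u(m)+o(1).$$

Let $n\to\infty$ and then $m\to\infty$. ■

**Proof: (of Theorem 4)** Take $I=\{0\}$ and $\varepsilon=1$. The equality in (4) gives $\mathbb E\Delta=\sigma^2/\theta$. On $\{\xi_0=0\}$ we have $\Delta\ge1$, hence $\Delta\ge Q$. So $Q(1-\theta)\le\sigma^2/\theta$, and Lemma 7 concludes. ■

## 3. The Effect of the Covariance Decay Rate

The bound of Theorem 4 may be large even for finitely dependent sequences, such as moving minima over a long window. We now give a bound that ignores the size of the covariances and uses only their exponential rate,

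$$\beta=\limsup_{m\to\infty}\Big(-\frac1m\log v(m)\Big)\in[0,\infty].$$

**Theorem 8** *Suppose $(A_1)$ and $(A_2)$ hold and $\beta>0$. Then*

$$R(\mathbf x)\le\max\Big\{1,\ \frac{13}\beta\log\frac1s\Big\}.$$

*In particular:*

*(i) if $\mathrm{Cov}(X_0,X_n)=O(e^{-n/\ell})$, then $R(\mathbf x)\le\max\{1,39\,\ell\log(1/s)\}$;*

*(ii) if $\liminf v(m)^{1/m}=0$, for instance if $X$ is finitely dependent, then $R(\mathbf x)=1$.*

By association $P_\varepsilon(L+L')\ge P_\varepsilon(L)P_\varepsilon(L')$, so the limits

$$\lambda_\varepsilon=\lim_{L\to\infty}\Big(-\frac1L\log P_\varepsilon(L)\Big),\qquad\varepsilon=0,1,$$

exist and are finite. The proof has two steps. The first shows that a span larger than one forces the covariances to decay no faster than a power of the run probabilities. The second shows that a large span makes long runs likely. Both use the following consequence of (2):

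$$\text{if }\beta'<\beta,\text{ then }u(m)\le e^{-\beta'm}\text{ for infinitely many }m.\tag{7}$$

**Lemma 9** *If $\beta>5(\lambda_0+\lambda_1)$, then $Q=1$.*

**Proof:** The argument is symmetric in the two symbols, so assume $\lambda_1\le\lambda_0$. Choose $\beta'$ with $7\lambda_1+3\lambda_0<\beta'<\beta$, and let $m\to\infty$ along the integers given by (7). Terms of order $m\,u(m)$ are then negligible in each of the lower bounds below.

We describe events by words read on consecutive coordinates of $\xi$. The symbol $*^k$ stands for an arbitrary block of length $k$, and $\langle a\rangle$ for a block of length $m$ with exactly $a$ zeros.

By (1), each of the words $1^m*^m0^m$ and $0^m*^m1^m$ has probability at least $P_0(m)P_1(m)-m\,u(m)$. The number of zeros in the middle block has $m+1$ possible values. So there are $a$ and $b$, depending on $m$, such that $1^m\langle a\rangle0^m$ and $0^m\langle b\rangle1^m$ both have probability at least $e^{-(\lambda_0+\lambda_1+o(1))m}$.

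Let $k\in\{m,m+1\}$. By (1) again, the word

$$E_k=1^m\langle a\rangle\,0^m*^k0^m\,\langle b\rangle1^m$$

has probability at least $e^{-(2\lambda_0+2\lambda_1+o(1))m}$.

Apply Lemma 5 with $\varepsilon=0$ and $I$ the position of $*^k$. On $E_k$, the $m$ symbols on each side of $I$ are already zeros. Unless a change occurs further away, $\xi'$ therefore shows the word

$$E_k'=1^m\langle a\rangle\,0^{2m+k}\,\langle b\rangle1^m.$$

The law of $\xi'$ is at most $1/P_0(k)$ times the law of $\xi$, so (3) gives

$$P(E_k')\ge P_0(k)P(E_k)-k\,u(m)\ge e^{-(3\lambda_0+2\lambda_1+o(1))m}.$$

Now use the coupling with $\varepsilon=1$ and $I$ the $4m+k$ positions between the two outer blocks $1^m$ of $E'_k$. The right side of (3) is at most $e^{-(\beta'-5\lambda_1-o(1))m}$, which is eventually smaller than $P(E_k')$. So, with positive probability, $E'_k$ occurs and the symbols that change are exactly the zeros in $I$. In that case

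$$\Delta=a+b+2m+k.$$

This holds for both $k=m$ and $k=m+1$, so $Q$ divides two consecutive integers. ■

Association alone gives $\lambda_1\le\log(1/\theta)$. The next lemma gains a factor of order $Q$. The reason is that forcing one zero to become a one removes at least $Q$ zeros.

**Lemma 10** *If $\beta>\frac3Q\log\frac e\theta$, then $\lambda_1\le\frac1Q\log\frac e\theta$. The same holds for $\lambda_0$, with $1-\theta$ in place of $\theta$.*

**Proof:** By symmetry we only treat $\lambda_1$. Let $N_L$ be the number of zeros among $\xi_1,\dots,\xi_L$, and put

$$J(\delta)=\lim_{L\to\infty}\Big(-\frac1L\log P(N_L\le\delta L)\Big),\qquad0<\delta\le1.$$

The limit exists because these probabilities are supermultiplicative, by association. The function $J$ is nonincreasing and $J(1)=0$.

If $N_L\le\delta L$, the zeros lie in some set of $\lfloor\delta L\rfloor$ positions. By association, each such set contains all the zeros with probability at most $\theta^{-\delta L}P_1(L)$. Thus $P(N_L\le\delta L)\le\binom L{\lfloor\delta L\rfloor}\theta^{-\delta L}P_1(L)$, which implies

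$$\lambda_1\le\lim_{\delta\downarrow0}J(\delta).\tag{8}$$

Take $\delta'<\delta\le1$ with $t=3\delta'-2\delta>0$, and put

$$B=J(\delta)+\frac{\delta-\delta'}Q\log\frac1{\theta t}.$$

We claim that

$$3B<\beta\quad\Longrightarrow\quad J(\delta')\le B.\tag{9}$$

Let $m>Q/t$. Let $H$ be the event that the first and the last third of $\{1,\dots,3m\}$ each contain at most $\delta m$ zeros. For real $k$ put $H_k=H\cap\{N_{3m}\le k\}$. These events are increasing in $\xi$.

For $i$ in the middle third, use the coupling with $I=\{i\}$ and $\varepsilon=1$. If $\xi_i=0$, at least $Q$ zeros are changed. By (3), all changes lie in $\{1,\dots,3m\}$, except with probability at most $u(m)/\theta$. The law of $\xi'$ is at most $1/\theta$ times the law of $\xi$, so

$$\theta\,P\big(H_{k-Q}\cup(H_k\cap\{\xi_i=0\})\big)\le P(H_{k-Q})+u(m).$$

If $k\ge3\delta'm$, then on $H_k\setminus H_{k-Q}$ the middle third contains more than $tm-Q$ zeros. Averaging over $i$ gives

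$$P(H_{k-Q})\ge\theta\Big(t-\frac Qm\Big)P(H_k)-u(m),\qquad k\ge3\delta'm.$$

By association, $P(H_{3\delta m})\ge P(N_m\le\delta m)^3$. Start from $k=3\delta m$ and iterate $\nu=\lceil3(\delta-\delta')m/Q\rceil$ times. This yields

$$P(N_{3m}\le3\delta'm)\ge\theta^\nu\Big(t-\frac Qm\Big)^\nu P(N_m\le\delta m)^3-\nu\,u(m)=e^{-(3B+o(1))m}-\nu\,u(m).$$

If $3B<\beta$, the last term is negligible along a subsequence, by (7). This proves (9).

Now take $\rho\in(2/3,1)$, and $\delta=\rho^j$, $\delta'=\rho^{j+1}$ for $j\ge0$. The corresponding increments $B-J(\delta)$ are positive and have sum

$$\frac1Q\sum_{j\ge0}(1-\rho)\rho^j\log\frac1{\theta(3\rho-2)\rho^j}=\frac1Q\Big(\log\frac1{\theta(3\rho-2)}+\frac\rho{1-\rho}\log\frac1\rho\Big)\le\frac1Q\log\frac e{\theta(3\rho-2)}.$$

For $\rho$ close to 1, the right side is less than $\beta/3$. By induction, (9) then applies at every step, and the right side bounds every $J(\rho^j)$. Use (8) and let $\rho\to1$. ■

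**Proof: (of Theorem 8)** Suppose $\beta>\frac5Q\log(e^2/s)$. Both parts of Lemma 10 apply and give $5(\lambda_0+\lambda_1)\le\frac5Q\log(e^2/s)<\beta$. Then $Q=1$, by Lemma 9. As $s\le1/4$, it follows that $Q\ge2$ implies

$$\beta Q\le10+5\log\frac1s\le13\log\frac1s.$$

Lemma 7 gives the bound on $R(\mathbf x)$. In case (i), $\beta\ge1/(3\ell)$. In case (ii), $\beta=\infty$. ■

## 4. Optimality of the Bounds

We now show that Theorem 8 can only be improved by a constant factor. The example also shows that smoothing with a symmetric kernel need not remove the obstruction.

**Theorem 11** *Let $\theta\in(0,1)$ and let $q\ge2$ be an integer. There is a strictly stationary associated sequence, with uniform marginals on $[0,1]$ and*

$$\mathrm{Cov}(X_0,X_n)=O\big(s^{\,n/(16q)}\big),$$

*with the following property. Take $p=1$, $\mathbf x=\theta$ and $0\le h_n\to0$. Let $\mathbf U$ be the continuous distribution function of a symmetric law. Assume that this law has compact support, or that it has finite variance and $nh_n^2\to0$. Then*

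$$\big|\mathbb E\,e^{2\pi\mathrm iT_n/q}\big|\longrightarrow\max\{\theta,1-\theta\}^2,\tag{10}$$

*and $(L_d)$ fails whenever $q$ does not divide $d$.*

Replacing $X_i$ by $1-X_i$ and $\theta$ by $1-\theta$ replaces $T_n$ by $n-T_n$, so we may assume $\theta\le1/2$. The function $\kappa(y)=\log(1/y)-1+y$ then satisfies $\kappa(\theta)>\frac18\log(1/s)$. Indeed, the difference decreases on $(0,1/2]$ and equals $\frac34\log2-\frac12>0$ at $1/2$. Put $a=\theta-\eta$ and $b=\theta+\eta$, where $0<\eta\le\theta/4$ is so small that $\kappa(b)\ge\frac18\log(1/s)$.

Let $(Y_i,Y_i')$, $i\in\mathbb Z$, be independent pairs, of three types:

1. with probability $p_1=a/(2q)$, $Y_i=Y_i'$ is uniform on $(0,a)$;
2. with probability $p_2=\eta/q$, $Y_i$ is uniform on $(a,b)$ and $Y_i'=2\theta-Y_i$;
3. otherwise, $Y_i=Y_i'=1$.

Batch $i$ consists of $q$ marks equal to $Y_i$ and $q$ marks equal to $Y_i'$. Let $M_{i,l}$ be the $l$-th smallest mark in the batches $i-l+1,\dots,i$. Take further independent variables $V_i$, uniform on $(b,1)$, and define

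$$X_i=\min\Big\{V_i,\ \inf_{l\ge1}M_{i,l}\Big\}.$$

Informally, marks below 1 join a queue, and at each time the smallest waiting mark is released. The stationary representation below is that of Loynes (1962). The simultaneous treatment of all levels is the usual one for priority queues, as in Ferrari and Martin (2007). For $0\le y\le b$ put

$$K_i(y)=q\big(1\{Y_i\le y\}+1\{Y_i'\le y\}\big),\qquad W_i(y)=\max_{l\ge0}\sum_{j=i-l+1}^i\big(K_j(y)-1\big).$$

Note that $\mathbb EK_i(y)=y$.

**Lemma 12** *The sequence $\{X_i\}$ is strictly stationary and associated, has uniform marginals, and satisfies the covariance bound of Theorem 11. For $0\le y\le b$,*

$$S_n(y):=\sum_{i=1}^n1\{X_i\le y\}=\sum_{i=1}^nK_i(y)+W_0(y)-W_n(y).\tag{11}$$

**Proof:** We first check that $(Y_i,Y_i')$ is associated. Points of the first type form a chain, and every point of one type lies below every point of the next. So two increasing subsets of the set of possible values are either nested, or both contain $(1,1)$ and no point of the first type. In the latter case the covariance of their indicators is at least

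$$(1-p_1-p_2)-(1-p_1)^2=p_1(1-p_1)-p_2.$$

This is nonnegative, because $p_1\le1/8$ and $p_2\le2p_1/3$. Association is preserved by independent unions, nondecreasing maps and limits (Esary et al. (1967)), so $\{X_i\}$ is associated. Stationarity is clear.

Let $L_i$ be the largest $l\ge0$ such that $\sum_{j=i-l+1}^iK_j(b)\ge l$. This sum is $2q$ times a binomial variable with parameters $l$ and $b/(2q)$. By Chernoff's bound,

$$P(L_i>n)\le\sum_{l>n}e^{-l\kappa(b)/(2q)}=O\big(s^{\,n/(16q)}\big).$$

For $l>L_i$ we have $M_{i,l}=1$. Thus, outside $\{L_n>n\}$, $X_n$ coincides with $\min\{V_n,M_{n,1},\dots,M_{n,n}\}$, which is independent of $X_0$. This gives $\mathrm{Cov}(X_0,X_n)\le P(L_n>n)$. Also, $W_i(y)\le2qL_i$ is integrable.

For $y\le b$, the inequality $X_i\le y$ holds exactly when $\sum_{j=i-l+1}^iK_j(y)\ge l$ for some $l\ge1$, that is, when $W_{i-1}(y)+K_i(y)\ge1$. Since $W_i=(W_{i-1}+K_i-1)^+$, we get

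$$W_i(y)=W_{i-1}(y)+K_i(y)-1\{X_i\le y\}.\tag{12}$$

Summing gives (11), and taking expectations gives $P(X_i\le y)=y$. For $b<y<1$, $P(X_i>y)=(1-b)P(V_i>y)=1-y$. ■

**Proof: (of Theorem 11)** Let $\omega=e^{2\pi\mathrm i/q}$, and write $W_i=W_i(\theta)$ and $K_i=K_i(\theta)$. Then $\omega^{K_i}=1$. Also, $W_0+K_1=0$ on $\{X_1>\theta\}$. By (12),

$$\omega^{W_1}=\omega^{-1}\omega^{W_0}+(1-\omega^{-1})1\{X_1>\theta\}.$$

Taking expectations and using stationarity, we find $\mathbb E\omega^{W_0}=1-\theta$. Outside $\{L_n>n\}$, $W_n$ coincides with a variable independent of $W_0$. So, by (11),

$$\mathbb E\,\omega^{S_n(\theta)}=\mathbb E\,\omega^{W_0-W_n}\longrightarrow(1-\theta)^2.$$

To obtain (10), we show that $T_n-S_n(\theta)\to0$ in probability. Let $Z$ have distribution function $\mathbf U$, and let $\mu_n$ be the law of $h_nZ\,1\{|h_nZ|\le\eta\}$. The assumptions give $nP(|h_nZ|>\eta)\to0$, so

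$$T_n=\int S_n(\theta-h_nz)\,d\mathbf U(z)=\int S_n(\theta-t)\,d\mu_n(t)+o(1).$$

For each of the three types of batch, $K_i(\theta-t)+K_i(\theta+t)=2K_i(\theta)$ whenever $|t|\le\eta$, except at $t=\pm(Y_i-\theta)$. The law $\mu_n$ is symmetric and has no atom away from zero. Hence $\int K_i(\theta-t)\,d\mu_n(t)=K_i(\theta)$ almost surely, and (11) gives

$$|T_n-S_n(\theta)|\le\sum_{i\in\{0,n\}}\int|W_i(\theta-t)-W_i(\theta)|\,d\mu_n(t)+o(1).$$

The two integrals have the same distribution. The function $W_0(\cdot)$ on $[0,b]$ is determined by finitely many marks, almost surely different from $\theta$. It is therefore bounded, and constant near $\theta$. So the integral for $i=0$ tends to zero almost surely, and (10) follows.

Finally, taking Fourier transforms at $2\pi/q$ in $(L_d)$ gives $|1-\omega^d|\,|\mathbb Ee^{2\pi\mathrm iT_n/q}|\to0$. By (10), this requires $q$ to divide $d$. ■

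We may now put the two bounds together.

**Corollary 13** *Fix $p\ge1$.*

*(i) Let $\ell>0$ and $\theta\in(0,1)$. Let $R^*$ be the largest value of $R(\mathbf x)$ over all sequences satisfying $(A_1)$ and $\mathrm{Cov}(X_0,X_n)=O(e^{-n/\ell})$, and all $\mathbf x$ with $\mathbf F_p(\mathbf x)=\theta$. Then*

$$\max\Big\{1,\Big\lfloor\frac\ell{16}\log\frac1s\Big\rfloor\Big\}\le R^*\le\max\Big\{1,\,39\,\ell\log\frac1s\Big\}.$$

*(ii) Let $w_m>0$. Every sequence satisfying $(A_1)$ and $v(m)=O(w_m)$ has $R(\mathbf x)=1$ at every $\mathbf x$ with $0<\mathbf F_p(\mathbf x)<1$ if and only if $\liminf w_m^{1/m}=0$.*

**Proof:** The upper bound and the sufficiency follow from Theorem 8. For the converse statements, use Theorem 11 with $h_n=0$ at the point $\mathbf x=(\theta,1,\dots,1)$, where it gives $R(\mathbf x)\ge q$. In (i), take $q=\lfloor\frac\ell{16}\log\frac1s\rfloor$ if this is at least 2. In (ii), a positive lower limit means that $w_m\ge\rho^m$ for some $\rho>0$ and all $m\ge1$. Take $q=2$, and $\theta$ so small that $s^{1/96}\le\rho$. ■

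**Remark 14** *Like moving minima, the sequence of Theorem 11 has ties, but these are not needed for the failure. Let $X_i^*=V_i^*+2\cdot1\{X_i>\theta\}$, where the $V_i^*$ are further independent variables with a common smooth density supported in $[0,1]$. This sequence is associated, has smooth joint densities and satisfies the same covariance bound. Its empirical count at $3/2$ is $S_n(\theta)$, so its resolution there is at least $q$.*

**Remark 15** *Theorem 8 (ii) does not extend to the joint distribution at two points, even for 1-dependent sequences. Let $X_i=B_{i-1}+B_i+V_i$, where all variables on the right are independent, $B_i$ is Bernoulli with parameter $1/3$, and $V_i$ is uniform on $(0,1)$. The difference between the empirical counts at 2 and at 1 is $\sum_{i=1}^n1\{B_{i-1}\ne B_i\}$. Its variance grows linearly, yet it has the parity of $B_0+B_n$, so it is even with probability $5/9$ for every $n$. Each count satisfies the local limit theorem, but the pair does not.*

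## Bibliography

Azevedo, C. and Oliveira, P. E. (n.d.). Simulation results of finite dimensional distributions of the empirical process. Manuscript, Universidade do Minho and Universidade de Coimbra.

Barbour, A. D., Röllin, A. and Ross, N. (2019). Error bounds in local limit theorems using Stein's method. *Bernoulli*, **25**, 1076–1104.

Birkel, T. (1988). On the convergence rate in the central limit theorem for associated processes. *Ann. Probab.*, **16**, 1685–1698.

Daly, F. (2013). Compound Poisson approximation with association or negative association via Stein's method. *Electron. Commun. Probab.*, **18**, 1–12.

Dobrushin, R. L. and Tirozzi, B. (1977). The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.*, **54**, 173–192.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.*, **38**, 1466–1474.

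Ferrari, P. A. and Martin, J. B. (2007). Stationary distributions of multi-type totally asymmetric exclusion processes. *Ann. Probab.*, **35**, 807–832.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.*, **7**, 935–952.

Johnson, O. (2001). An information-theoretic central limit theorem for finitely susceptible FKG systems. arXiv:math/0109156.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, **58**, 497–520.

McDonald, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory Probab. Appl.*, **24**, 613–619.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, **74**, 119–128.

Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In Y. L. Tong (ed) *Inequalities in Statistics and Probability*, IMS Lecture Notes – Monograph Series **5**, 127–140.

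Röllin, A. and Ross, N. (2015). Local limit theorems via Landau–Kolmogorov inequalities. *Bernoulli*, **21**, 851–880.

Roussas, G. (1995). Asymptotic normality of a smooth estimate of a random field distribution function under association. *Statist. Probab. Lett.*, **24**, 77–90.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.*, **36**, 423–439.
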